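# Optimization or Universality: A Dichotomy for Fading-Memory Frequency Control in Lossless Power Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Frequency dynamics under static primary control is known to be a distributed optimization algorithm. We determine how far this extends to dynamic controllers, and what takes its place when it fails. We consider lossless AC networks with fixed voltages, and assign a critical damping to every nonlinear local controller with exponentially fading memory and no direct feedthrough. If every generator has more than its critical damping, frequencies and powers converge to the optimum along every solution whose line angles stay below π/2. If a generator has less, it is universal: for every continuous vector field pointing into a ball, we construct a network, with no other controlled generator, whose oscillation amplitudes obey that field up to an arbitrarily small error. This holds for all time, from an open set of initial states, and with arbitrarily small line angles. Droop control with gain K, any nonzero deadband and a first-order governor has critical damping K/8, although under the DC approximation it converges for every gain.**

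***Keywords*—Reverse and forward engineering, frequency control, deadband, passivity, dynamical universality, power networks.**

## I. Introduction

Primary frequency control restores the balance of supply and demand by letting each generator respond to its own frequency. Chen and You [1] showed that these local responses serve a global purpose. With DC power flow and static monotone control functions, which may have deadbands, the frequency dynamics is a primal-dual algorithm for a cost minimization problem. This is the basis of the program of *network dynamics as optimization algorithms*, in which one first identifies the problem that a network solves and then redesigns the network to solve a better one.

However, a real governor responds with a lag, and real power flows are sinusoidal. Passivity conditions preserve the optimization picture in this setting [3], [4], but they restrict the control gains. They do not tell us what lies beyond the restriction. One might hope that a better Lyapunov function would remove it, or at least that the dynamics remains simple while the line angles are small.

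We aim to locate the boundary of the program and to describe the other side of it. For controllers with fading memory and no direct feedthrough, in lossless networks, both hopes turn out to be false. There is no intermediate range of damping between optimization and arbitrary dynamics.

Specifically, we first attach to each such controller a critical damping $D^*$. If $D>D^*$ at every generator, solutions whose line angles stay below $\pi/2$ solve the problem of [1] (Theorem 2). Our main result, Theorem 5, concerns $D<D^*$. One such generator, connected to suitably chosen uncontrolled generators and constant loads, drives oscillations whose amplitudes approximately obey any prescribed differential equation that points into a ball. In particular, the network can be chaotic while every line angle stays as small as we wish. We leave the borderline case $D=D^*$ open.

The deadband gives the simplest example. Droop control with a first-order governor has $D^*=0$ without a deadband, and $D^*=K/8$ with a deadband of any positive width. Under the DC approximation it converges for every gain $K$. Thus for $K>8D$ the same generator is an optimization algorithm in every DC network of such generators, and is universal in AC networks.

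## II. Related work

The optimization view of primary control comes from [2], [1]. Kasis et al. [3] proved local convergence and optimality for passive bus dynamics with sinusoidal flows. Monshizadeh and Lestas [4], whose network model we use, derived secant conditions, which read $K<8D$ for a nonlinear droop followed by one lag. Theorem 2 and the upper bound in Proposition 3 are versions of those results, included to show that the two sides of the dichotomy meet. For recent decentralized small-signal conditions, see [5].

Converse passivity theorems [6], [7] show that a nonpassive system is destabilized by some passive environment. Here the environment must be a power network with small line angles, and the conclusion goes well beyond instability. Chaos in particular power system models has been proved near separatrices [8] and observed numerically; see, e.g., [9]. Universality is known for competing species [10], potential wells [11], and, as an input-output property, neural oscillators [12]. We know of no earlier result in which a single given controller becomes universal at the point where it loses passivity.

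The construction borrows three ideas from physics: three-wave mixing in a biased sinusoidal element [13], the use of damped auxiliary modes to enforce polynomial constraints [14], and the embedding of a vector field in half of the coordinates of a Hamiltonian system [15], [11]. The Lyapunov function of Proposition 4 adapts one used for best-response dynamics in games [16], [17].

## III. System Model

Consider a connected graph $(\mathcal N,\mathcal E)$ whose buses are divided into a nonempty set $\mathcal N^M$ of generators and a set $\mathcal N^L$ of load buses. Bus $i$ has an angle $\theta_i\in\mathbb R$ and a constant load $P_i^I$ of either sign. With $M_i,D_i,B_{ij}>0$, the dynamics is

$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=-D_i\omega_i-p_i-P_i^I-\sum_jP_{ij},\quad i\in\mathcal N^M,\tag{1}$$

$$0=P_i^I+\sum_jP_{ij},\quad i\in\mathcal N^L,\tag{2}$$

$$P_{ij}=B_{ij}\sin(\theta_i-\theta_j),\quad (i,j)\in\mathcal E.\tag{3}$$

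The *DC model* replaces (3) by $P_{ij}=B_{ij}(\theta_i-\theta_j)$.

A state is *secure* if $|\theta_i-\theta_j|<\pi/2$ on every line. On secure states the potential $-\sum B_{ij}\cos(\theta_i-\theta_j)$ has a positive definite Hessian in the load angles, so (2) determines these angles uniquely and smoothly. Open sets of states refer to the generator and controller variables.

The reduction $p_i$ in mechanical power is the output of a local controller. Omitting the bus index, we write

$$\dot x=f(x,\omega),\qquad p=g(x).\tag{4}$$

A generator with $p\equiv0$ is *uncontrolled*. Throughout, $f$ is locally Lipschitz, $g$ is Lipschitz, and solutions of (4) exist for all $t\ge0$ for piecewise continuous inputs. We also assume *fading memory*: there are $c,\beta>0$ such that any two solutions satisfy

$$|x(t)-\hat x(t)|\le ce^{-\beta t}|x(0)-\hat x(0)|+c\int_0^te^{-\beta(t-s)}|\omega(s)-\hat\omega(s)|\,ds.\tag{5}$$

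This covers all cascades of stable linear filters and Lipschitz static maps, such as deadbands and saturations, that have no direct feedthrough. It excludes pure integrators.

For a periodic input $\omega$, some iterate of the period map is a contraction by (5). Hence there is a unique periodic response, whose output we denote by $p_\omega$. For a constant input it is a constant $\varphi(\omega)$, and $\varphi$ is Lipschitz. We write $\langle\cdot\rangle$ for the mean over a period and $\mathrm i$ for the imaginary unit.

## IV. Reverse Engineering

### A. Critical damping and convergence

The *critical damping* $D^*$ of a controller is the smallest nonnegative number such that

$$\big\langle(\omega-\langle\omega\rangle)\,p_\omega\big\rangle+D^*\big\langle(\omega-\langle\omega\rangle)^2\big\rangle\ge0\tag{6}$$

for every piecewise continuous periodic $\omega$. By (5), the map $\omega\mapsto p_\omega$ is Lipschitz in the mean square norm, uniformly in the period. So $D^*$ is finite.

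**Lemma 1.** *Let the controller start at its equilibrium for a constant input $\omega^*$. Then for every input $\omega=\omega^*+u$ and every $T>0$,*

$$\int_0^T\big[u\,(p-\varphi(\omega^*))+D^*u^2\big]dt\ge0.\tag{7}$$

*In particular, $D^*\omega+\varphi(\omega)$ is nondecreasing.*

*Proof:* Extend $u$ by zero on $(T,T+S]$, and then periodically. By (5), the periodic state at time $0$ tends to the equilibrium as $S\to\infty$, and the integral of $|p_\omega-\varphi(\omega^*)|$ over a period stays bounded. Multiply (6) by $T+S$. The terms involving the mean of $u$ are $O(1/S)$, and (7) follows in the limit. For the last claim, take $u$ constant and let $T\to\infty$. ■

If $D_i>D_i^*$, the steady-state response $R_i(\omega)=D_i\omega+\varphi_i(\omega)$ is therefore an increasing bijection of $\mathbb R$. Define the costs $C_i(P)=\int_0^PR_i^{-1}(v)\,dv$, and consider

$$\min\sum_{i\in\mathcal N^M}C_i(P_i)\quad\text{subject to}\quad\sum_{i\in\mathcal N^M}P_i+\sum_{i\in\mathcal N}P_i^I=0.\tag{8}$$

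This is the problem of [1], with the flows eliminated and the costs at each bus merged. Its solution is $P_i=R_i(\omega^*)$, where $\omega^*$ is the unique number for which the constraint holds.

**Theorem 2.** *Suppose that $D_i>D_i^*$ at every generator. Along every solution of (1)–(4) that stays secure for all $t\ge0$, we have $\omega_i\to\omega^*$, and the powers $D_i\omega_i+p_i$ converge to the solution of (8).*

*Proof:* Put $u_i=\omega_i-\omega^*$, set $R_i=0$ at load buses, and let

$$V=\frac12\sum_{\mathcal N^M}M_iu_i^2-\sum_{\mathcal E}B_{ij}\cos(\theta_i-\theta_j)+\sum_{\mathcal N}\big(P_i^I+R_i(\omega^*)\big)\theta_i.$$

The coefficients in the last sum add up to zero, so the last two sums are bounded on secure states. By (1)–(2),

$$\dot V=-\sum_{\mathcal N^M}u_i\big(D_iu_i+p_i-\varphi_i(\omega^*)\big).$$

Changing the initial controller state changes $p_i$ by $O(e^{-\beta t})$. Lemma 1 thus gives

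$$\frac12\sum M_iu_i(T)^2+\sum(D_i-D_i^*)\|u_i\|^2\le C+C\sum\|u_i\|,$$

with norms in $L^2[0,T]$ and $C$ independent of $T$. Hence $u$ is bounded and square integrable. By (5) and (1), $\dot u$ is bounded, so $u\to0$. Then $p_i\to\varphi_i(\omega^*)$ by (5). ■

### B. The impact of deadband

Consider droop control with gain $K>0$ and deadband $\delta\ge0$, acting through a governor with time constant $\tau>0$:

$$\tau\dot p=-p+\varphi(\omega),\qquad\varphi(\omega)=K\operatorname{sign}(\omega)\max\{|\omega|-\delta/2,\,0\}.\tag{9}$$

**Proposition 3.** *The controller (9) has $D^*=0$ if $\delta=0$, and $D^*=K/8$ if $\delta>0$.*

*Proof:* The frequency response of the lag lies on the circle with center $1/2$ and radius $1/2$. Its real part is nonnegative, which settles the case $\delta=0$.

For $\delta>0$, let $u=\omega-\langle\omega\rangle$ and $v=\varphi(\omega)-\varphi(\langle\omega\rangle)$, so that $uv\ge v^2/K$. In the mean square norm, Parseval's identity gives $\|p_\omega-\varphi(\langle\omega\rangle)-v/2\|=\|v\|/2$. Hence

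$$\langle up_\omega\rangle\ge\frac{\|v\|^2}{2K}-\frac{\|u\|\|v\|}{2}\ge-\frac K8\|u\|^2.$$

Conversely, apply Lemma 1 with $\omega^*=\delta/2$. Let $u$ be periodic, equal to $\delta$ for a quarter of each period and to $-\delta$ otherwise, so that $\langle u\rangle=-\delta/2$. As the period tends to zero, the periodic response tends uniformly to $K\delta/4$. Divide (7) by $T$, let $T\to\infty$, and then shrink the period. This gives $-K\delta^2/8+D^*\delta^2\ge0$. ■

The DC model does not see this threshold.

**Proposition 4.** *In the DC model, let each generator be uncontrolled or have a controller (9), with arbitrary $K_i,\tau_i,\delta_i$. Then the conclusion of Theorem 2 holds for every solution.*

*Proof:* Each $\varphi_i$ is nondecreasing, so (8) is well defined. Eliminating the load buses gives $M\dot\omega=-D\omega-p-P-Y\theta$, where $Y$ is the Laplacian of a connected weighted graph and the entries of $P$ add up to the total load.

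At a controlled generator, the control cost of [1] is $C^M(p)=\delta|p|/2+p^2/(2K)$. Its conjugate is $\int_0^\omega\varphi$. By strong convexity, the duality gap satisfies

$$S=C^M(p)+\int_0^\omega\varphi-\omega p\ \ge\ \frac{(p-\varphi(\omega))^2}{2K}.$$

For almost all $t$, we have $\dot S=(\varphi(\omega)-p)\dot\omega+(v-\omega)\dot p$, where $v\in\partial C^M(p)$, that is, $p=\varphi(v)$. The second term is nonpositive by monotonicity, so $\dot S\le\tau\dot p\,\dot\omega$. Differentiating the swing equation, we find that

$$V=\tfrac12\dot\omega^TM\dot\omega+\tfrac12\omega^TY\omega+\sum S_i/\tau_i$$

satisfies $\dot V\le-\dot\omega^TD\dot\omega$.

Thus $\dot\omega$, the differences $\omega_i-\omega_j$, and $p_i-\varphi_i(\omega_i)$ are bounded. Summing the swing equations bounds $\sum R_i(\omega_i)$, and hence $\omega$, $p$ and $Y\theta$. By LaSalle's principle, $\dot\omega\equiv0$ on the limit set. There $\dot p=-Y\omega$ is constant, and it is zero because $p$ is bounded. So the frequencies are equal and $p_i=\varphi_i(\omega_i)$. Power balance identifies the common frequency as $\omega^*$. ■

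## V. Forward Engineering

We now show that below the critical damping a network can be engineered to have any dynamics. A $C^1$ curve *solves a differential equation up to error* $\varepsilon$ if the two sides always differ by at most $\varepsilon$ in norm.

**Theorem 5.** *Consider a generator with inertia $M>0$, a controller (4)–(5), and damping $0<D<D^*$. Let $\mathcal B\subset(0,\infty)^n$ be a closed ball, and let $X$ be a continuous vector field on $\mathcal B$ that points strictly inward on its boundary. Let $\varepsilon>0$ and $0<\eta<\pi/2$.*

*Then there is a network (1)–(4), with a secure synchronous equilibrium, in which this is the only controlled generator and the following holds. There are a generator $o$, a set $\mathcal O$ of $n$ further generators, constants $\rho,\lambda,\nu_j>0$, and an open set $\mathcal U$ of secure states such that, for the amplitudes*

$$A_j=\frac1\rho\sqrt{(\theta_j-\theta_o)^2+(\omega_j-\omega_o)^2/\nu_j^2},\qquad j\in\mathcal O:$$

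1. *Every solution starting in $\mathcal U$ exists for all $t\ge0$ and keeps every line angle below $\eta$ in absolute value. Its frequencies do not converge.*
2. *For every such solution there is a curve $y:[0,\infty)\to\mathcal B$, depending continuously on the initial state, that solves $y'=X(y)$ up to error $\varepsilon$ and satisfies $|A(t)-y(\lambda t)|\le\varepsilon$ for all $t\ge0$.*
3. *There is a continuous map $\iota:\mathcal B\to\mathcal U$ with $|A(\iota(y_0))-y_0|\le\varepsilon$ for all $y_0\in\mathcal B$.*

Any ball can be translated into the positive orthant, so that requirement costs nothing.

The proof has three parts. First, networks realize a large class of resonant amplitude equations. Second, within this class the given generator can power a stable clock. Third, the harmonics of the clock can drive a program for $X$.

### A. Networks as three-wave systems

A *three-wave system* has finitely many modes $j$. Each has a complex amplitude $z_j$, a positive integer frequency $\nu_j$, a damping $d_j>0$ and a weight $r_j\ge0$. We require that $\sum r_j<1$ and that modes of positive weight have distinct frequencies. The system also has a Hamiltonian $H(Z)$, where $Z=(z_j)$, which is a finite sum of terms of two kinds:

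- *links* $-b\operatorname{Re}(z_j\bar z_k)$, with $b>0$, $j\ne k$ and $\nu_j=\nu_k$;
- *triads* $h\operatorname{Re}(z_jz_k\bar z_l)$, with $h\in\mathbb R$, $\nu_j+\nu_k=\nu_l$, and either $j=k$ or $\nu_j\ne\nu_k$.

Fix a mean frequency $\bar\omega\in\mathbb R$. For each $Z$, define the $2\pi$-periodic functions

$$q_j^Z(t)=\operatorname{Re}(z_je^{\mathrm i\nu_jt}),\qquad\omega_Z=\bar\omega+\sum r_j\dot q_j^Z,$$

$$F_Z=-M\dot\omega_Z-D(\omega_Z-\bar\omega)-\big(p_{\omega_Z}-\varphi(\bar\omega)\big).$$

Thus $F_Z$ is the extra power that the given generator delivers when its frequency is $\omega_Z$. The equation of the three-wave system is

$$z_j'=\mathrm i\frac{\partial H}{\partial\bar z_j}-d_jz_j-\mathrm i\,r_j\langle e^{-\mathrm i\nu_jt}F_Z\rangle.\tag{10}$$

**Lemma 6.** *Given a three-wave system, $R>0$, $0<\varepsilon_1<1$ and $0<\eta<\pi/2$, there are a number $m\ge1/\varepsilon_1$ and a network with the following properties. Its generators are the given one, an uncontrolled generator $o$, and one uncontrolled generator for each mode. It has a secure synchronous equilibrium. Put*

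$$q_j=\theta_j-\theta_o,\qquad z_j(t)=(q_j-\mathrm i\dot q_j/\nu_j)e^{-\mathrm i\nu_jt}.$$

*There is an open set $\mathcal U_0$ of secure states on which the map to $Z(0)$ has a continuous right inverse defined on $\{|Z|<R\}$. Every solution starting in $\mathcal U_0$ has an associated curve $\tilde Z$, continuous in the initial state, with $|\tilde Z(0)|<R+1$. As long as $|\tilde Z|\le R+1$, the solution exists, its line angles are below $\eta$, the curve $\tilde Z$ solves (10) up to error $\varepsilon_1$, and $|Z(t)-\tilde Z(t/m)|\le\varepsilon_1$.*

*Proof:* See the Appendix. ■

Since $H$ is invariant under the shifts $z_j\mapsto z_je^{\mathrm i\nu_jt}$, its flow conserves the energy $E=\sum\nu_j|z_j|^2$. Therefore (10) gives

$$E'=2\Pi(Z)-2\sum\nu_jd_j|z_j|^2,\tag{11}$$

$$\Pi(Z)=\langle(\omega_Z-\bar\omega)F_Z\rangle=-\big\langle(\omega_Z-\bar\omega)(D\omega_Z+p_{\omega_Z})\big\rangle.$$

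### B. A clock powered by the controller

Since $D<D^*$, some periodic input violates (6) with $D$ in place of $D^*$. By continuity in the mean square norm, we may take it to be a trigonometric polynomial. A change of time unit preserves the form of (1)–(5), so we may assume that it has period $2\pi/3$. It can then be written as

$$\bar\omega+\frac d{dt}\sum_{k=3}^{N_1}r_k\operatorname{Re}(c_ke^{\mathrm ikt}),\qquad r_k\ge0,\quad\sum r_k<1,\quad c_k\ne0.$$

This fixes $\bar\omega$ and the weights of the modes $z_3,\dots,z_{N_1}$ below. All other modes will have weight zero. Put $c_1=c_2=1$, and $c_k=\mathrm i$ for $k>N_1$.

On the curve $z_k=c_ku^k$, $u\in\mathbb C$, changing $\arg u$ only shifts $\omega_Z$ in time. So on this curve $\Pi$ is a continuous function $\Pi_0(|u|)$, and $\Pi_0(1)>0$.

The generator may supply energy at some harmonics and absorb it at others. We must hold it to the right waveform without dissipating its surplus.

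**Lemma 7.** *For all $\delta_1>0$ and $N_2\ge N_1$, there is a three-wave system containing modes $z_1,\dots,z_{N_2}$ of frequencies $1,\dots,N_2$, together with a compact set $\mathcal K$ with nonempty interior and a number $\varepsilon_0>0$, such that:*

1. *On $\mathcal K$ we have $z_1\ne0$ and $|z_k-c_ke^{\mathrm ik\psi}|\le\delta_1$ for $1\le k\le N_2$, where $\psi=\arg z_1$.*
2. *No curve that solves (10) up to error $\varepsilon_0$ can leave $\mathcal K$.*

*Proof:* Choose $0<u_-<1<u_+$ so close to $1$ that $\Pi_0(u)>0$ and $|c_k||u^k-1|\le\delta_1/2$ for $u\in[u_-,u_+]$ and $k\le N_2$. Then choose $N\ge N_2$ so large that

$$\Pi_0(u_-)>\Pi_0(1)u_-^{2N},\qquad\Pi_0(u_+)<\Pi_0(1)u_+^{2N}.\tag{12}$$

Take modes $z=(z_0,\dots,z_N)$ of frequencies $1,1,2,\dots,N$. Define the polynomials

$$G_1=z_0^2+z_1^2,\qquad G_2=z_2-z_1^2,$$

$$G_k=z_k-\Big(z_1\operatorname{Re}\frac{c_k}{c_{k-1}}+z_0\operatorname{Im}\frac{c_k}{c_{k-1}}\Big)z_{k-1},\quad3\le k\le N.$$

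Their coefficients are real. Their common zero set consists of two curves, on which $z_0=\pm\mathrm iz_1$. The curve with the plus sign is $z_0=\mathrm iu$, $z_k=c_ku^k$. Let $\mathcal Z$ be its part with $u_-\le|u|\le u_+$.

The complex Jacobian $J$ of $G$ has full row rank when $z_0\ne0$, because its columns for $z_0,z_2,\dots,z_N$ form a triangular matrix with diagonal $2z_0,1,\dots,1$. So on a compact neighborhood of $\mathcal Z$, the spectrum of $S=JJ^*$ lies in an interval $[\mu_1,\mu_2]$ with $\mu_1>0$. Put $\Gamma=\sqrt{\mu_1+\mu_2}$, and let $\kappa\ge1$ be a large parameter.

For $k=1,\dots,N$, add an auxiliary mode $\check z_k$ of frequency $\max\{k,2\}$ and damping $\kappa\Gamma$. Give $z_N$ the damping $\Pi_0(1)/(N|c_N|^2)$, and $z_0,\dots,z_{N-1}$ the damping $1/\kappa$. Set $\varepsilon_0=1/\kappa$ and

$$H=-2\kappa\operatorname{Re}\sum_k\overline{\check z_k}\,G_k(z).$$

This is a sum of links and triads. Write $\check z_k=-\mathrm iv_k$. In the chosen neighborhood, a curve that solves (10) up to error $\varepsilon_0$ satisfies

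$$z'=-\kappa J^*v+O(1),\qquad v'=\kappa(G-\Gamma v)+O(1),$$

uniformly in $\kappa$. With $w=\Gamma v-G$, this gives

$$G'=-\frac\kappa\Gamma S(G+w)+O(1),\qquad w'=-\kappa\Gamma w+\frac\kappa\Gamma S(G+w)+O(1).$$

In the derivative of $W=|G|^2+|w|^2$ the cross terms cancel. Since $\Gamma-\mu_2/\Gamma=\mu_1/\Gamma$, we obtain

$$W'\le-\frac{2\kappa\mu_1}{\Gamma}W+C\sqrt W.$$

Hence $W'<0$ when $\sqrt W=C_0/\kappa$, where $C_0=C\Gamma/\mu_1$ is independent of $\kappa$.

On $\mathcal Z\times\{v=0\}$, the energy is a strictly increasing function $E_0(|u|)$. Define

$$\mathcal K=\big\{E_0(u_-)\le E\le E_0(u_+),\ \ \sqrt W\le C_0/\kappa,\ \ \operatorname{Im}(z_0\bar z_1)\ge0\big\}.$$

This set is compact, and the point with $u=1$, $v=0$ is interior to it. As $\kappa\to\infty$ it shrinks to $\mathcal Z\times\{0\}$. So for large $\kappa$ it lies in the chosen neighborhood, the first claim holds, and $\operatorname{Im}(z_0\bar z_1)>0$ throughout $\mathcal K$.

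It remains to check the two energy faces. On $\mathcal K$ we have $v=O(1/\kappa)$, so the auxiliary modes dissipate only $O(1/\kappa)$. By (11),

$$E'=2\Pi(Z)-2\Pi_0(1)|z_N/c_N|^2+O(1/\kappa).$$

For large $\kappa$, (12) makes this positive where $E=E_0(u_-)$ and negative where $E=E_0(u_+)$. ■

### C. A program for the vector field

Consider real variables $\xi=(y,a,b)\in\mathbb R^n\times\mathbb R^{n_1}\times\mathbb R^{n_1}$ and equations of the form

$$\xi'=L\xi+Q(\xi),\qquad Q_y=0,\quad Q_{a_k}=-2a_kb_k,\quad Q_{b_k}=a_k^2,\tag{13}$$

where the matrix $L$ has zeros in the positions $(a_k,b_k)$ and $(b_k,a_k)$.

**Lemma 8.** *There are a system (13), a compact set $\mathcal C$ and a number $\varepsilon_2>0$ with the following property. A curve that starts in $\mathcal C$ and solves (13) up to error $\varepsilon_2$ stays in $\mathcal C$, and its component $y$ lies in $\mathcal B$ and solves $y'=X(y)$ up to error $\varepsilon$. Moreover, there is a continuous map $\xi^*$ from the interior of $\mathcal B$ to the interior of $\mathcal C$ whose first component is the identity.*

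*Proof:* Decrease $\varepsilon$ so that on the boundary of $\mathcal B$ every vector within $\varepsilon$ of $X$ points strictly inward. A *program* is a finite recursion

$$a_k=l_k(y,w_1,\dots,w_{k-1}),\qquad w_k=a_k^2,$$

with linear forms $l_k$. Consider the functions of $y$ that are linear in $(y,w)$ for some program. They form an algebra, since $4uv=(u+v)^2-(u-v)^2$. This algebra separates the points of $\mathcal B$ and vanishes at none of them. By the Stone–Weierstrass theorem, there are a program, of some length $n_1\ge1$, and a linear map $l_0$ with $|l_0(y,w)-X(y)|\le\varepsilon/3$ on $\mathcal B$.

For $0<\mu\le1$, consider

$$y'=l_0(y,w),\qquad\mu a_k'=-a_k+l_k-2\mu^2a_kw_k,\qquad\mu w_k'=-w_k+a_k^2.$$

With $b_k=\mu w_k$, this has the form (13). Put $\varepsilon_2=\mu$.

Let $\Delta_1,\dots,\Delta_{2n_1}$ be the deviations of $a_1,w_1,a_2,w_2,\dots$ from the values that the program assigns to them at $y$. Suppose that $y\in\mathcal B$ and all $|\Delta_k|\le1$. A curve that solves (13) up to error $\varepsilon_2$ then satisfies

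$$|\mu\Delta_k'+\Delta_k|\le C\Big(\mu+\max_{l<k}|\Delta_l|\Big),$$

where $C\ge1$ is independent of $\mu$ and the empty maximum is zero. Define

$$\mathcal C=\big\{y\in\mathcal B,\ \ |\Delta_k|\le\Delta\,(3C)^{k-2n_1}\text{ for all }k\big\},$$

with $0<\Delta\le1$ so small that $|l_0(y,w)-X(y)|\le2\varepsilon/3$ on $\mathcal C$. Take $\mu\le\min\{\varepsilon/3,\ \Delta(3C)^{-2n_1}\}$.

On the face where $|\Delta_k|$ reaches its bound, we have $|\mu\Delta_k'+\Delta_k|\le\frac23|\Delta_k|$, so $|\Delta_k|$ strictly decreases. Also $|y'-X(y)|\le\varepsilon$ on $\mathcal C$, so $y$ cannot leave $\mathcal B$. Finally, define $\xi^*(y)$ by setting every $\Delta_k=0$. ■

### D. Implementation

*Proof of Theorem 5:* Take the system of Lemma 8, and introduce one *signal mode* $\hat z_j$ for each coordinate of $\xi$. Give the coordinates of $y$ and $a$ distinct frequencies that are odd multiples of $N_1+1$. Give $b_k$ twice the frequency of $a_k$.

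These frequencies are all distinct, and the only pairs in ratio $2:1$ are the pairs $(a_k,b_k)$. Let $N_2$ be twice the largest frequency. All sums and positive differences of two signal frequencies then lie in $(N_1,N_2]$.

Adjoin the clock of Lemma 7, with $\delta_1\le1/4$ to be chosen. On $\mathcal K$ we have $z_k=\mathrm ie^{\mathrm ik\psi}(1+O(\delta_1))$ for $N_1<k\le N_2$. Write the signal amplitudes as

$$\hat z_j=\mathrm i\rho\,e^{\mathrm i\nu_j\psi}\zeta_j.$$

*Couplings.* Suppose that three amplitudes are written as $\mathrm ie^{\mathrm i\nu\psi}\zeta$. By (10), the triad $-2h\operatorname{Re}(z_jz_k\bar z_l)$ contributes

$$h\zeta_j\zeta_k\ \text{ to }\zeta_l',\qquad-h\bar\zeta_k\zeta_l\ \text{ to }\zeta_j',\qquad-h\bar\zeta_j\zeta_l\ \text{ to }\zeta_k',$$

where the last two are added if $j=k$. This provides three kinds of coupling.

- Two signal modes, possibly equal, can be joined with the clock mode at the sum of their frequencies. Up to a relative error $O(\delta_1)$, such triads give $S\bar\zeta$ for any real symmetric matrix $S$.
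- Two distinct signal modes can be joined with the clock mode at the difference of their frequencies, unless these are in ratio $2:1$. To the same accuracy, such triads give $S\zeta$ for any real antisymmetric $S$ that vanishes on the pairs $(a_k,b_k)$.
- The triad on $(a_k,a_k,b_k)$ with $h=1/\rho$ gives the terms $\hat Q_{b_k}=\zeta_{a_k}^2$ and $\hat Q_{a_k}=-2\bar\zeta_{a_k}\zeta_{b_k}$.

Put $L_\pm=(L\pm L^T)/2$ and $\hat Q_y=0$. Multiply the couplings by a rate $\Lambda$, and give the signal modes the damping $\Lambda\gamma$. We can thus arrange that, along a curve that solves the whole system (10) up to error $\varepsilon_1$,

$$\zeta'/\Lambda=L_-\zeta+(L_++\gamma I)\bar\zeta-\gamma\zeta+\hat Q(\zeta)+\mathrm{err}.\tag{14}$$

When the clock is in $\mathcal K$ and $\zeta$ is within distance $1$ of $\mathcal C$,

$$|\mathrm{err}|\le C\Big(\delta_1+\frac{|\psi'|}{\Lambda}+\frac{\varepsilon_1}{\rho\Lambda}\Big).\tag{15}$$

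Here $C$ depends only on $L$, $\gamma$, $\mathcal C$ and the signal frequencies. The new triads change the equations of the clock by $O(\Lambda\rho^2)$.

*Reduction to real amplitudes.* Write $\zeta=\xi+\mathrm i\upsilon$. Apart from the error, (14) reads

$$\xi'/\Lambda=L\xi+Q(\xi)+O(|\upsilon|^2),\qquad\upsilon'/\Lambda=-(L^T+2\gamma I)\upsilon+O(|\xi||\upsilon|),$$

with constants independent of $\gamma$. Choose $\gamma$ so large that, for $\xi\in\mathcal C$, the second right-hand side has inner product at most $-|\upsilon|^2$ with $\upsilon$. Choose $0<\varepsilon_3\le\frac12\min\{1,\varepsilon,\varepsilon_2\}$ so that the term $O(|\upsilon|^2)$ is below $\varepsilon_2/2$ for $|\upsilon|\le\varepsilon_3$. By Lemma 8, as long as $|\mathrm{err}|<\varepsilon_3$, the signal cannot leave

$$\mathcal C'=\{\xi\in\mathcal C,\ |\upsilon|\le\varepsilon_3\}.$$

*Order of the remaining choices.* First choose $\delta_1$ so that $C\delta_1<\varepsilon_3/3$. This fixes the clock, $\mathcal K$ and $\varepsilon_0$. It also fixes a bound on $|\psi'|$ for curves in $\mathcal K$ that solve the clock equations up to error $\varepsilon_0$.

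Next choose $\Lambda$ so that the second term of (15) is below $\varepsilon_3/3$. Then choose $\rho$ so that the effect of the signal on the clock is below $\varepsilon_0/2$. The three-wave system is now fixed. Let $\mathcal T$ be the compact set on which the clock is in $\mathcal K$ and $\zeta\in\mathcal C'$, and choose $R$ with $\mathcal T\subset\{|Z|<R\}$.

Finally, take $\varepsilon_1<\min\{1,\varepsilon_0/2,\rho\varepsilon/2\}$ so small that the last term of (15) is below $\varepsilon_3/3$. We may decrease $\varepsilon_1$ further below. On $\mathcal T$ both error tolerances hold strictly. They therefore continue to hold for a short time after any moment at which the curve is in $\mathcal T$, and during that time neither the clock nor the signal can leave its set. Hence no curve that solves (10) up to error $\varepsilon_1$ can leave $\mathcal T$.

*The network.* Apply Lemma 6. Let $\mathcal U$ consist of the states in $\mathcal U_0$ for which $Z(0)$ has distance greater than $\varepsilon_1$ from the complement of $\mathcal T$. This set is open, and for its solutions $\tilde Z$ stays in $\mathcal T$ forever. This proves global existence and the bound on the line angles.

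The clock amplitude $z_1(t)$ has modulus at least $3/4-\varepsilon_1$. Since $m\ge1/\varepsilon_1$, it changes by $O(\varepsilon_1)$ during each interval of length $2\pi$. For small $\varepsilon_1$, the frequency difference $\dot q_1=\operatorname{Re}(\mathrm iz_1e^{\mathrm it})$ therefore has no limit. This completes claim 1.

Let $\mathcal O$ consist of the signal modes for $y$, and let $\lambda=\Lambda/m$. Take for $y(\lambda t)$ the first component of $\xi$ at $\tilde Z(t/m)$. By Lemma 8, it solves $y'=X(y)$ up to error $\varepsilon$. Since $A_j=|\hat z_j|/\rho$ and $y_j>0$,

$$|A(t)-y(\lambda t)|\le\varepsilon_3+\varepsilon_1/\rho\le\varepsilon.$$

This proves claim 2.

For claim 3, contract $\mathcal B$ slightly toward its center by a map $y_0\mapsto y_1$ that moves points by at most $\varepsilon$. Put the clock at a fixed interior point of $\mathcal K$, and set $\zeta=\xi^*(y_1)$. These points form a compact subset of the interior of $\mathcal T$. For small $\varepsilon_1$, the right inverse of Lemma 6 maps them into $\mathcal U$. ■

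### E. Consequences

By Proposition 3, Theorem 5 applies to the governor (9) whenever $\delta>0$ and $K>8D$, whatever the inertia and the time constant. A 5% droop has $K=20$ per unit, so this means $D<2.5$ per unit. Every linearization of such a generator has slope $0$ or $K$ and is passive, so a small-signal passivity test cannot detect the effect.

Choosing $X$ with many sinks gives networks with any prescribed number of distinct sustained oscillations, each maintained on an open set of states. Chaos also survives the approximation.

**Corollary 9.** *For every generator as in Theorem 5 and every $\eta\in(0,\pi/2)$, the network can be chosen, with $n=3$, so that the following holds. There is a disc in $\mathcal B$ with two disjoint closed subsets $S_0,S_1$ such that, for every binary sequence $(s_k)$, some solution starting in $\mathcal U$ has the $k$th crossing of its curve $y$ with the disc in $S_{s_k}$ for all $k\ge0$.*

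*Proof:* We use the path argument for topological horseshoes [18]. Choose a smooth $X$ whose return map $h$ to a transversal disc is Smale's horseshoe. The disc contains the square $[0,1]^2$ and two disjoint vertical strips $S_0,S_1$ of this square. The map $h$ sends each strip into $\mathbb R\times(0,1)$, and sends its two vertical sides strictly beyond opposite sides of the square.

Let $y^{(k)}$ denote the crossings. For small $\varepsilon$, as long as they lie in the strips, the next crossing is transversal, depends continuously on the initial state, and satisfies $|y^{(k+1)}-h(y^{(k)})|\le C\varepsilon$ by Gronwall's inequality.

Call a path of initial states *$k$-good* if along it $y^{(k)}$ runs within the square from one vertical side to the other. By claim 3 of Theorem 5, applied to a horizontal segment just upstream of the disc, there is a $0$-good path. A $k$-good path has a subpath along which $y^{(k)}$ runs across $S_{s_k}$. For small $\varepsilon$, that subpath contains a $(k+1)$-good path. The resulting nested compact parameter intervals have a common point, which gives the required solution. ■

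**Remark 10.** *The networks of Theorem 5 are built for the purpose. They have many buses, heavy and lightly damped machines, and long paths, along which small line angles can add up to a large one. The theorem limits what can be guaranteed from a controller alone. It does not assert that a particular existing grid behaves in this way.*

## VI. Conclusion

We have shown that one number separates two kinds of fading-memory frequency control in lossless AC networks. Above the critical damping, secure solutions solve the reverse-engineered optimization problem. Below it, a single generator can make a suitable network follow any prescribed dynamics in a ball, approximately but for all time. A deadband in front of a governor lag is enough to move a generator from the first kind to the second, and the DC approximation conceals this even when all line angles are small. The case $D=D^*$ remains open, as does the size of the smallest network that exhibits a given behavior.

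## Appendix: Realization of Three-Wave Systems

We prove Lemma 6. The parameters are chosen in the following order, each large compared with those before it: a mixer length $\ell$, a waiting time $T$, a stiffness $\sigma$, the mass scale $m$, and finally the lengths of the springs and the inertia $M_o$. We write $o(1)$ for terms that vanish uniformly in this last limit.

*1) Springs.* A *corridor* of length $\ell$ and stiffness $b$ is a path of $\ell$ lines with $B_{ij}=\ell b$, whose interior buses are load buses with zero load. If its end angles differ by $\Delta$, each line has angle $\Delta/\ell$, and the flow is $\ell b\sin(\Delta/\ell)$. For bounded $\Delta$ and increasing length, the line angles tend to zero and the flow tends to $b\Delta$. A corridor used in this limit is a *spring*.

*2) Mixers.* A *mixer* is a load bus with load $3\ell b\sin\alpha$, where $|\alpha|=\eta/2$, joined by three corridors of length $\ell$ and stiffness $b$ to generators, not necessarily distinct. Let $u_1,u_2,u_3$ be their angles relative to $o$, in a fixed bounded set. Write the angle of the load bus relative to $o$ as $v-\ell\alpha$. Its balance equation is

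$$\sum_k\sin\Big(\alpha+\frac{u_k-v}{\ell}\Big)=3\sin\alpha.$$

For large $\ell$, monotonicity gives a solution $v$ between $\min u_k$ and $\max u_k$. The line angles are then below $\eta$. Let $\bar u$ be the mean of the $u_k$, and put $w_k=u_k-\bar u$. Taylor expansion gives

$$v=\bar u-\frac{\tan\alpha}{6\ell}\sum_lw_l^2+O(\ell^{-2}).$$

So the flow out of the $k$th end is

$$\ell b\sin\alpha+b\cos\alpha\,w_k-\frac{b\sin\alpha}{2\ell}\Big(w_k^2-\frac13\sum_lw_l^2\Big)+O(b\ell^{-2}).$$

Given $h\ne0$, choose the sign of $\alpha$ opposite to that of $h$, and put $b=-6\ell h/\sin\alpha>0$. Up to constants and an error $O(1/\ell)$, the flows are then the gradient of

$$\frac{b\cos\alpha}{2}\sum_kw_k^2+h\,\Theta(u),$$

where

$$\Theta(u)=\sum_kw_k^3=\frac29\sum_ku_k^3-\frac13\sum_{k\ne l}u_k^2u_l+\frac43u_1u_2u_3.$$

A cubic monomial in the functions $q_j^Z$ has zero mean unless two of its frequencies add up to the third. If $\nu_j+\nu_k=\nu_l$, then $\langle q_j^Zq_k^Zq_l^Z\rangle=\frac14\operatorname{Re}(z_jz_k\bar z_l)$.

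Hence a mixer on $(j,j,l)$ with $\nu_l=2\nu_j$ has $\langle\Theta\rangle=\frac16\operatorname{Re}(z_j^2\bar z_l)$. A mixer on $(j,k,l)$ with $\nu_j<\nu_k$ and $\nu_j+\nu_k=\nu_l$ has $\langle\Theta\rangle=\frac13\operatorname{Re}(z_jz_k\bar z_l)$, with the extra term $-\frac1{12}\operatorname{Re}(z_j^2\bar z_k)$ if $\nu_k=2\nu_j$. A mixer on $(j,j,k)$ cancels this term. Thus mixers produce any sum of triads. The quadratic terms that come with them never couple two distinct modes of equal frequency.

*3) The network.* Give mode $j$ a generator with $M_j=m/\nu_j$ and $D_j=2d_j/\nu_j$. Give $o$ the damping $D_o=M_o$. Install mixers so that twice the mean of their cubic potential is the triad part of $H$. For each link, install a spring of stiffness $b$.

Call the given generator $*$. Join it by springs of stiffness $\sigma r_j$ to the modes of positive weight, and by a spring of stiffness $\sigma(1-\sum r_j)$ to $o$. Put

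$$\tilde q=\theta_*-\theta_o-\sum r_jq_j.$$

These springs draw the power $\sigma\tilde q$ from $*$. To mode $j$ they deliver $\sigma r_j\tilde q$, minus the $q_j$-derivative of the potential $\frac\sigma2\big(\sum r_kq_k^2-(\sum r_kq_k)^2\big)$. This potential, too, never couples two distinct modes of equal frequency.

Write the sum of all the potentials as $\frac12\sum b_j^0q_j^2+V(q)$, where $V$ has no terms $q_j^2$. By construction, $2\langle V(q^Z)\rangle=H(Z)$. Join mode $j$ to $o$ by a spring of stiffness $m\nu_j-b_j^0$, which is positive for large $m$.

Choose the generator loads so that there is a synchronous equilibrium at frequency $\bar\omega$ with all generator angles equal. These loads cancel the constant flows of the mixers. The equilibrium is secure. Let $\bar x$ be its controller state.

Put $\varpi=\omega_o-\bar\omega$. We work on a time interval on which

$$|Z|\le R+3,\qquad|\tilde q|,\ |\dot{\tilde q}|,\ |\varpi|\le1.\tag{16}$$

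There all line angles are below $\eta$. The flows at $o$ are bounded independently of $M_o$, so $\dot\varpi=-\varpi+O(1/M_o)$. If $|\varpi(0)|<1/M_o$, both $\varpi$ and $\dot\varpi$ are therefore $o(1)$. The swing equations of the modes become

$$M_j(\ddot q_j+\nu_j^2q_j)=-D_j\dot q_j-\partial_jV(q)+\sigma r_j\tilde q+O(1/\ell)+o(1).\tag{17}$$

In particular, $\ddot q_j+\nu_j^2q_j=O(1/m)$.

*4) The controlled generator follows the modes.* Define

$$F=M\sum r_j\nu_j^2q_j-D\sum r_j\dot q_j-\big(p-\varphi(\bar\omega)\big),\qquad\chi=\sigma\tilde q-F.$$

The swing equation of $*$ is

$$M\ddot{\tilde q}+D\dot{\tilde q}+\chi=\epsilon(t),\tag{18}$$

where $\epsilon=O(1/m)+o(1)$. By the later choices of parameters, we may assume that $|\epsilon|\le\sigma^{-1/2}$ and $|\ddot q_j+\nu_j^2q_j|\le1$.

Suppose that $|x(0)-\bar x|<1$. By (5) and (16), the controller state is bounded, and so is $\dot p$. Hence $F$ and its Lipschitz constant are bounded independently of $\sigma$.

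Put $\vartheta=(\sqrt M\,\dot{\tilde q},\ \chi/\sqrt\sigma)$, $a=D/M$ and $\Omega=\sqrt{\sigma/M}$. Almost everywhere,

$$\dot\vartheta=\begin{pmatrix}-a&-\Omega\\ \Omega&0\end{pmatrix}\vartheta+\begin{pmatrix}\epsilon/\sqrt M\\-\dot F/\sqrt\sigma\end{pmatrix}.$$

For the homogeneous system, the form $|\vartheta|^2+(a/\Omega)\vartheta_1\vartheta_2$ decays exactly as $e^{-at}$. When $\Omega\ge a$, the transition matrix therefore has norm at most $\sqrt3e^{-at/2}$. If $|\vartheta(0)|<\sigma^{-1/2}$, we conclude that

$$|\dot{\tilde q}|\le C\sigma^{-1/2},\qquad|\chi|\le C,\qquad|\tilde q|\le C/\sigma,\tag{19}$$

with $C$ independent of $\sigma$. Thus only the bound on $Z$ in (16) can fail first.

Let $\mathcal U_0$ be the open set given by

$$|Z(0)|<R,\qquad|x(0)-\bar x|<1,\qquad|\vartheta(0)|<\sigma^{-1/2},\qquad|\varpi(0)|<1/M_o.$$

Setting $x=\bar x$, $\vartheta=0$ and $\varpi=0$ gives the continuous right inverse.

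*5) Averaging.* By the definition of $z_j$, we have $q_j=\operatorname{Re}(z_je^{\mathrm i\nu_jt})$ and $\dot q_j=\operatorname{Re}(\mathrm i\nu_jz_je^{\mathrm i\nu_jt})$. Equation (17) becomes

$$m\dot z_j=-\mathrm ie^{-\mathrm i\nu_jt}\big[-D_j\dot q_j-\partial_jV+r_jF+r_j\chi+O(1/\ell)+o(1)\big].\tag{20}$$

So $\dot Z=O(1/m)$. Define

$$\tilde Z(t/m)=\frac1{2\pi}\int_{t+T}^{t+T+2\pi}Z(s)\,ds.$$

Throughout $[t,t+T+2\pi]$, we have $Z=\tilde Z(t/m)+O(1/m)$. For large $m$, the bound $|Z(t)|\le R+2$ implies that (16) holds until time $t+T+3\pi$. So the solution and $\tilde Z$ continue to exist as long as $|\tilde Z|\le R+1$. The curve $\tilde Z$ is $C^1$ and depends continuously on the initial state.

Its derivative is the mean of (20) over the window $[t+T,t+T+2\pi]$. We take the terms in turn, with $\tilde Z=\tilde Z(t/m)$ held fixed.

- The damping term gives $-\frac12D_j\nu_j\tilde z_j+O(1/m)=-d_j\tilde z_j+O(1/m)$.
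- The potential term gives $\mathrm i\,\partial H/\partial\bar z_j+O(1/m)$, because $\langle e^{-\mathrm i\nu_jt}\partial_jV(q^Z)\rangle=2\,\partial\langle V(q^Z)\rangle/\partial\bar z_j$.
- By (19), the frequency of $*$ differs from $\omega_{\tilde Z}$ by $O(\sigma^{-1/2})$ on $[t,t+T+2\pi]$, once the later parameters are large. Applying (5) from time $t$ gives $F=F_{\tilde Z}+O(e^{-\beta T}+\sigma^{-1/2})$ on the window. This yields the last term of (10).
- By (18), $\chi=\epsilon-M\ddot{\tilde q}-D\dot{\tilde q}$. One integration by parts and (19) show that its contribution is $O(\sigma^{-1/2})$.

The total error is

$$O\big(1/\ell+e^{-\beta T}+\sigma^{-1/2}\big)+O(1/m)+o(1).$$

The first constant depends only on the data of the lemma, and the second only on those data and on $\ell,T,\sigma$. Choosing the parameters in the stated order makes both this error and $|Z(t)-\tilde Z(t/m)|$ at most $\varepsilon_1$, with $m\ge1/\varepsilon_1$. ■
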